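# Short Proofs for Symmetric Splittings of Learnable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of languages is symmetric if a classifier can split it into two infinite halves and, however this is done, both halves are equivalent to the whole class. Li and Stephan proved that some symmetric class is BC-complete for very strong reducibility. We give a short, self-contained proof. It replaces their dominating function by the fact that the complement of the halting problem is not recursively enumerable. The same argument yields their incomplete symmetric class theorem. We also shorten the proof of their theorem that no EX-learnable class is symmetric.

**Keywords:** inductive inference, symmetric classes, intrinsic complexity, stabilizing sequences.

## 1 Introduction

In the model of Gold [4], a learner receives the elements of a language one at a time and must eventually describe the language correctly. Intrinsic complexity [2, 5, 6] compares two such learning tasks by translating data in one direction and hypotheses in the other. Following Ladner's work on mitotic sets [8], Jain and Stephan [7] studied how this complexity is distributed when a classifier cuts a class in two. They showed that every splitting of a BC-complete class has at least one complete half. The next question remained open.

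**Question 1.** *Can a learnable class have splittings, but only ones whose two halves are equally hard to learn?*

Li and Stephan [9] showed that the answer is yes for behaviourally correct learning and no for explanatory learning. Theirs are the only earlier proofs known to us. To state the results we need the following notions.

- A *language* is a recursively enumerable (r.e.) subset of $\mathbb N$, and a *class* is a set of languages. Tuples and finite sequences are identified with their codes. We fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions, write $W_i$ for the domain of $\varphi_i$, and write $K$ for the halting problem.
- A *string over* $L$ is a finite sequence of elements of $L\cup\{\#\}$, where $\#$ is a pause symbol. A *text* for $L$ is an infinite such sequence in which all elements of $L$ occur. The *content* of a string or text is the set of numbers occurring in it. A recursive text for $W_i$ can be computed from $i$.
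- A *learner* is a total recursive function from strings to $\mathbb N$. It is run on the initial segments of a text. It *BC-learns* $L$ if, on every text for $L$, almost all its outputs are indices of $L$. It *EX-learns* $L$ if these outputs moreover converge. It learns a class if it learns each member.
- A *classifier* is a total recursive function from strings to $\{0,1\}$.
- An *operator* is a general recursive operator, that is, a computable map from infinite sequences to infinite sequences which is defined on every input.

In [9], learners and classifiers are operators. This makes no difference, since a machine can repeat its last output while computing the next one.

**Definition 2.** Let $\Gamma$ be an operator sending each text $T$ for a member of $\mathcal L$ to a text for a member of $\mathcal H$. For such a $T$, write $L$ and $H$ for the contents of $T$ and $\Gamma(T)$.

- $\Gamma$ witnesses $\mathcal L\leqslant_{weak}\mathcal H$ if there is an operator which, for all such $T$, turns every sequence converging to an index of $H$ into one converging to an index of $L$.
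- $\Gamma$ witnesses $\mathcal L\leqslant_{strong}\mathcal H$ if, in addition, $H$ depends only on $L$.
- $\Gamma$ witnesses the very strong reducibility $\mathcal L\leqslant_{vs}\mathcal H$ if $H$ depends only on $L$ and there is a recursive function $f$ such that, for all such $T$ and all $i$, $W_i=H$ implies $W_{f(i)}=L$.

A BC-learnable class is *BC-complete* for $\leqslant_r$ if every BC-learnable class is $\leqslant_r$-reducible to it.

Each reducibility in the list implies the preceding ones. In all three cases $\Gamma$ is *one-one*, in the sense that $H$ determines $L$.

**Definition 3.** A *splitting* of $\mathcal L$ is a partition into two infinite *halves* $\mathcal L_0,\mathcal L_1$ for which some classifier converges to $a$ on all texts for members of $\mathcal L_a$, for $a=0,1$. The class is *symmetric* for $\leqslant_r$ if it has a splitting and all its splittings satisfy $\mathcal L_0\equiv_r\mathcal L_1\equiv_r\mathcal L$.

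Our main purpose is to simplify the proof that a BC-complete symmetric class exists [9, Theorem 9]. The original proof builds its languages around a function dominating all partial recursive functions, and its learner approximates that function from below. To find room for a reduction, it searches for mind changes of the classifier, measures them by an auxiliary partial function, and applies domination. It also uses a separately constructed complete class, and relies on [7] for the existence of a splitting.

Theorem 6 needs none of these steps. We keep two ideas from [9]: a language is tagged with an index of its learner, and it is then inserted at a place which a locked classifier ignores. Such a place is supplied by Lemma 5. That lemma adapts the classical argument that the class of all sets $K\cup D$, with $D$ finite, is not EX-learnable (see [10]). Theorems 7 and 8 cover the remaining main results [9, Theorems 10 and 13]. Only elementary recursion theory is used without proof.

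## 2 Stabilizing Sequences

Let $F$ be a learner or a classifier. A string $\sigma$ over $L$ *stabilizes $F$ on $L$* if $F(\sigma\tau)=F(\sigma)$ for all strings $\tau$ over $L$. Lemma 4 is the standard locking argument of Blum and Blum [1]. Lemma 5 applies it to splittings.

**Lemma 4.** *If $F$ converges on every text for $L$, then some string stabilizes $F$ on $L$.*

**Proof.** Otherwise, alternately append the next symbol of a fixed text for $L$ and a string over $L$ which changes the value of $F$. This builds a text for $L$ on which $F$ diverges. □

**Lemma 5.** *Let $\mathcal A$ be a half of a splitting of $\mathcal J$, and let $J\in\mathcal A$. Let $R_0,R_1,\ldots$ be uniformly r.e. sets with $R_x\subseteq J$ for all $x\in K$. Then there are infinitely many $x\notin K$ such that every $J'\in\mathcal J$ with $J\subseteq J'\subseteq J\cup R_x$ belongs to $\mathcal A$.*

**Proof.** Let $C$ be a classifier for the splitting and let $\sigma$ stabilize $C$ on $J$. The set

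$$S=\{x: C(\sigma\tau)\neq C(\sigma)\text{ for some string }\tau\text{ over }J\cup R_x\}\tag{1}$$

is r.e. and disjoint from $K$. As the complement of $K$ is not r.e., infinitely many $x$ lie outside $K\cup S$. For such an $x$, every $J'$ as in the statement has a text beginning with $\sigma$. On that text $C$ converges to $C(\sigma)$, just as it does on texts for $J$. □

## 3 Symmetric Classes for BC-Learning

Theorem 6 is the main theorem and gives a complete symmetric class. Theorem 7 gives an incomplete one.

**Theorem 6** (Li and Stephan [9]). *Some BC-learnable class $\mathcal J$ is both BC-complete and symmetric for $\leqslant_{vs}$.*

**Proof.** Put $B=K\times\mathbb N\times\mathbb N$. A *block at $x$* is a set $\{x\}\times\{e\}\times L$ such that $\varphi_e$ is a learner which BC-learns $L$. Let $\mathcal J$ consist of all unions of $B$ with finitely many blocks at pairwise different places $x\notin K$.

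*The class $\mathcal J$ is BC-learnable.* Obtain $\sigma_{x,e}$ from a string $\sigma$ by replacing each entry of the form $(x,e,z)$ by $z$ and every other entry by $\#$. On input $\sigma$, conjecture

$$B\ \cup\ \bigcup_{(x,e)}\ \{x\}\times\{e\}\times W_{\varphi_e(\sigma_{x,e})}.\tag{2}$$

Here $(x,e)$ ranges over the pairs which begin some triple in $\sigma$, and a term is empty if $\varphi_e(\sigma_{x,e})$ is undefined. An index of (2) is computable from $\sigma$.

Consider a text for $J\in\mathcal J$. The terms with $x\in K$ lie inside $B$, whatever $\varphi_e$ does. The other terms correspond to the finitely many nonempty blocks of $J$. Each of them eventually appears and, from some point on, equals its block. Hence almost all conjectures are correct.

*The class $\mathcal J$ has a splitting.* Fix $x\notin K$ and a learner $\varphi_e$ for the finite sets. Classify according to whether $(x,e,0)$ has appeared. Each side contains infinitely many of the sets $B\cup(\{x\}\times\{e\}\times D)$ with $D$ finite.

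*Each half $\mathcal A$ of any splitting of $\mathcal J$ is complete.* Fix $J\in\mathcal A$ and apply Lemma 5 with $R_x=\{x\}\times\mathbb N\times\mathbb N$. Among the infinitely many $x$ it provides, choose one at which $J$ has no block. If $\varphi_e$ BC-learns a class $\mathcal H$, then

$$L\ \longmapsto\ J\cup(\{x\}\times\{e\}\times L)\tag{3}$$

maps $\mathcal H$ into $\mathcal J$, and hence into $\mathcal A$ by the choice of $x$. An operator carries out (3) by replacing each number $z$ in its input by $(x,e,z)$ and interleaving a recursive text for $J$. Indices are translated back by $W_{f(i)}=\{z:(x,e,z)\in W_i\}$. Thus $\mathcal H\leqslant_{vs}\mathcal A$.

A reduction to a half is also a reduction to $\mathcal J$. So $\mathcal J$ and the halves of all its splittings are BC-learnable and complete for $\leqslant_{vs}$, and are therefore equivalent to one another. □

For an incomplete class, the reduction of the whole class to a half must be given directly. We arrange this by using a base set which contains copies of itself.

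**Theorem 7** (Li and Stephan [9]). *Some BC-learnable class $\mathcal I$ is symmetric for $\leqslant_{vs}$ but not BC-complete for $\leqslant_{strong}$.*

**Proof.** We work with finite words over the alphabet $\mathbb N$. Let $A$ be the r.e. set of words having at least one letter in $K$, and let

$$\mathcal I=\{A\cup D: D\text{ is a finite set of words}\}.\tag{4}$$

Conjecturing $A$ together with the data seen so far BC-learns $\mathcal I$. The complement of $A$ is infinite and contains the empty word, so testing for the empty word gives a splitting.

Let $\mathcal A$ be a half of any splitting and let $J\in\mathcal A$. Apply Lemma 5 with $R_x$ the set of words beginning with $x$. Among the $x\notin K$ it provides, choose one which begins no word of the finite set $J-A$. Since $w\in A$ implies $xw\in A$, the map

$$L\ \longmapsto\ J\cup\{xw:w\in L\}\tag{5}$$

sends $\mathcal I$ into $\mathcal I$, and hence into $\mathcal A$. It is carried out on texts as before. If $xw\in J$, then $xw\in A$ and so $w\in A\subseteq L$. Therefore $W_{f(i)}=\{w:xw\in W_i\}$ translates indices back. Thus $\mathcal I$, and with it the other half, is very strongly reducible to $\mathcal A$. The identity reduces each half to $\mathcal I$, so $\mathcal I$ is symmetric.

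For incompleteness we use the descending chain argument of [9], which rests on a monotonicity observation from [6]. The class of the sets $H_n=\{n,n+1,\ldots\}$ is learned by keeping track of the least datum. Suppose that $\Gamma$ strongly reduces it to $\mathcal I$, and let $J_n$ be the image of $H_n$. Each element of $J_{n+1}$ is output by $\Gamma$ after reading some string over $H_{n+1}$, and this string extends to a text for $H_n$. Hence $J_{n+1}\subseteq J_n$. All these inclusions are proper because $\Gamma$ is one-one. This is impossible, since every $J_n$ contains $A$ and $J_0-A$ is finite. □

## 4 Asymmetric Splittings for EX-Learning

For explanatory learning we follow the plan of [9]: move one language across a splitting, iterate the resulting reductions, and thin out the orbit. The simplification is in the last step. We name each language by its least stabilizing string, a device from the study of order-independent learning [1, 3]. The oracle $K$ can test whether an arbitrary r.e. set has a given name. This removes the pairwise elimination procedure and the numerical bounds used in [9].

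We use Shoenfield's Limit Lemma [11]: a set is $K$-recursive iff its characteristic function is the pointwise limit of a uniformly recursive sequence of $\{0,1\}$-valued functions.

**Theorem 8** (Li and Stephan [9]). *If an EX-learnable class $\mathcal L$ has a splitting, then it has one whose halves are not weakly equivalent.*

**Proof.** Let $M$ EX-learn $\mathcal L$. For any language $L$, let $c(L)$ be the least code of a string stabilizing $M$ on $L$, or $\infty$ if there is none. For $L\in\mathcal L$ such a string exists by Lemma 4, and $M$ outputs an index of $L$ on it. So $c$ is finite and one-one on $\mathcal L$.

Suppose we have read $s$ symbols of a text for an arbitrary language $L$, and let $D$ be their content. Say that $\sigma$ *passes* at stage $s$ if it is a string over $D$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $D$ of length at most $s$. A string stabilizing $M$ on $L$ passes at almost all stages, and any other string passes at only finitely many. Let $c_s$ be the least code below $s$ of a passing string, or $s$ if there is none. Then $c_s$ tends to $c(L)$, also when $c(L)=\infty$. The Limit Lemma gives two consequences.

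(a) The relation $c(W_i)=a$, for $i,a\in\mathbb N$, is $K$-recursive.

(b) If $E$ is $K$-recursive, then some classifier decides in the limit, for $L\in\mathcal L$, whether $c(L)\in E$. It outputs $E_s(c_s)$, where $E_s$ is a recursive approximation to $E$.

Call an infinite uniformly r.e. sequence of pairwise distinct languages a *list*. Assume for a contradiction that every splitting of $\mathcal L$ has weakly equivalent halves.

*Every half contains a list.* Let $\mathcal A,\mathcal B$ be a splitting and let $L\in\mathcal A$. Combining its classifier with the one from (b) for $E=\{c(L)\}$ shows that $\mathcal A-\{L\},\ \mathcal B\cup\{L\}$ is a splitting too. Hence

$$\mathcal A\leqslant_{weak}\mathcal B\subseteq\mathcal B\cup\{L\}\leqslant_{weak}\mathcal A-\{L\}.\tag{6}$$

Let $\Gamma$ be the composite operator, let $T$ be a recursive text for $L$, and let $H_n$ be the content of $\Gamma^n(T)$. These sets are uniformly r.e. and belong to $\mathcal A$. As $\Gamma$ is one-one, $H_m=H_n$ with $m<n$ would give $L=H_0=H_{n-m}\in\mathcal A-\{L\}$. So they form a list.

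*Some half contains no list.* Since $\mathcal L$ has a splitting, we can fix a list $H_0,H_1,\ldots$ in $\mathcal L$. Put $V_{d,i}=\{z:(i,z)\in W_d\}$, so that every list has the form $V_{d,0},V_{d,1},\ldots$ for some $d$. Let $a_k$ be the first of the numbers $c(H_0),c(H_1),\ldots$ satisfying

$$a_k>a_j\ \text{ for all }j<k\qquad\text{and}\qquad a_k\neq c(V_{d,i})\ \text{ for all }d,i\le k.\tag{7}$$

It exists because the numbers $c(H_n)$ are distinct and (7) excludes only finitely many values. By (a), the oracle $K$ can compute each $c(H_n)$ and check (7). As the $a_k$ increase, $E=\{a_0,a_1,\ldots\}$ is $K$-recursive.

The class $\mathcal E=\{L\in\mathcal L:c(L)\in E\}$ is infinite. If it contained a list $V_{d,0},V_{d,1},\ldots$, then by (7) the $d+1$ distinct numbers $c(V_{d,0}),\ldots,c(V_{d,d})$ would all lie in the $d$-element set $\{a_k:k<d\}$. So $\mathcal E$ contains no list. In particular it contains no tail of $H_0,H_1,\ldots$, and thus $\mathcal L-\mathcal E$ is infinite. By (b), $\mathcal E$ is a half of a splitting, which is the required contradiction. □

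## 5 Conclusion

Both symmetric BC-learnable classes come from one observation. Once a classifier has stabilized on a language containing $R_x$ for all $x\in K$, the places where further data can change its mind form an r.e. set disjoint from $K$. Infinitely many places therefore remain free, and one of them suffices for the reduction. Any nonrecursive r.e. set could replace $K$ in Sections 2 and 3. For EX-learning, symmetry would force every half to contain a list, whereas least stabilizing strings allow a classifier to select a half containing none.
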